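# The Generalization Cost of Learned Subspace Perturbations: Tight Bounds for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

SPAS perturbs model weights with Gaussian noise drawn from a low-rank subspace that it learns from the gradients. We determine its worst-case cost on convex, 1-smooth, 1-Lipschitz losses when one block of the parameters is perturbed, as in its default configuration. Consider $n$ samples and $T\gtrsim n\log n$ steps of size $1/T\lesssim\eta\lesssim\sigma^2/\log T$, where the perturbation scale satisfies $\sqrt{(\log T)/n}\lesssim\sigma\le1$. For every fixed rank, we construct a problem of polynomial dimension on which SPAS has generalization gap and excess risk $\Omega(\min\{\sigma^2\eta T,\sigma\sqrt{\eta T}\})$. Beyond the usual error of SGD, even adversarial perturbations of the same size cannot do worse in order. In contrast, exact covariance matching and an unbiased low-rank sketch of it add only $O(\sigma^2)$ to the risk bound of SGD when $\sigma\le1-\eta/2$. For exact matching with long memory, the threshold $\sigma=1$ is sharp.

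## 1 Introduction

Weight perturbation is a common way to fight overfitting. Sharpness-aware minimization (SAM) [2] chooses the perturbation adversarially and needs two gradients per step. Random perturbation [3, 4] needs only one. Zhang et al. [1] recently proposed Subspace Perturbation with Adaptive Sampling (SPAS) for the local training phase of heterogeneous federated learning. It tracks the leading gradient subspace by Oja's rule, samples noise in that subspace, and scales the noise by the previous gradient norm.

Two ideas support this design. First, the noise covariance should be the best low-rank approximation of the gradient covariance [1, Thm. 1]. Second, a rank-$r$ perturbation should be statistically cheap. Apart from VC and domain-shift terms, the bound in [1, Thm. 3] consists of a curvature term proportional to $\sigma^2$ and a complexity term of order $\sqrt{r/n}$, up to logarithms.

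However, the subspace is learned from the training set, and the resulting noise shapes the gradients from which it is learned next. This leads to our question: *how much generalization can be lost by learning the geometry of the noise, and is the loss avoidable?*

We answer it for smooth convex losses, where SGD with or without data-independent noise is stable [5]. Our contributions are as follows.

- **A tight lower bound.** In the multi-pass regime stated in the abstract, SPAS with one perturbed block can have a generalization gap of order $\min\{\sigma^2\eta T,\sigma\sqrt{\eta T}\}$, which does not decrease with $n$. This holds for every fixed rank, update interval and Oja step, and for every weighting of the directions. A matching upper bound holds for all perturbation rules.
- **A stable alternative of the same rank.** An unbiased sketch of the gradient covariance has excess risk within $O(\sigma^2)$ of the SGD bound whenever $\sigma\le1-\eta/2$. For one choice of parameters, it has excess risk $O(\log n/\sqrt n)$ while the gap of SPAS stays bounded away from zero.
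- **A sharp threshold.** Exact covariance matching enjoys the same guarantee. For every $\sigma>1$, it can overfit if its memory is long enough.

## 2 Related Work

**Stability of SGD.** Hardt et al. [5] bounded the gap of SGD on smooth convex losses by $O(\eta T/n)$. See [6] for refinements and [7] for lower bounds. Our upper bounds use the coupling of [5] with a squared-distance recursion, as in [6].

**Overfitting in Convex Optimization.** Feldman [9] used nearly orthogonal vectors to build bad empirical minimizers. Amir et al. [10], Schliserman et al. [11] and Livni [12] steered gradient descent to such points by recording the sample in the iterate. Vansover-Hager et al. [13] did so for SGD after $O(n\log n)$ steps. We borrow these devices. In those works the steering relies on nonsmoothness, whereas ours comes from the perturbation.

**Generalization of Perturbed Methods.** The closest result is due to Schliserman et al. [8]. They prove an $\Omega(\eta^2\rho^2T)$ risk bound at radius $\rho$ for full-batch SAM on smooth realizable problems, and a similar bound for exact inner maximization in dimension $2^nT$. Their algorithms differ from ours. Our perturbations are random and centered, the dimension is polynomial, and the rate has $\eta$ in place of $\eta^2$ and is tight. Information-theoretic upper bounds for anisotropic or history-dependent noise appear in [14, 15]. We know of no earlier generalization lower bound for centered Gaussian weight perturbations with learned covariance.

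**Subspace Tracking.** Oja's rule originates in [16]. Determinant potentials have been used to analyze subspace tracking [17]. Our determinant includes the iterate as an additional column. Our sketch follows the principle of the unbiased rank-one reduction in [18].

## 3 Methodology

### 3.1 Problem Definition

We study the local training of one client. It holds a sample $S$ of $n$ independent examples $\xi\sim\mathcal D$. The population and training losses are $L_{\mathcal D}$ and $L_S$.

The parameter $w$ contains a *perturbed block* $y\in\mathbb R^d$. This models the choice in [1, Secs. 3.3 and 5.2] to perturb selected layers only. At step $t$, the client draws a perturbation $\epsilon_t$ supported on this block. It then draws $\xi_t$ independently and uniformly from $S$ and sets

$$
G_t=\nabla\ell(w_t+\epsilon_t;\xi_t),\qquad w_{t+1}=w_t-\eta G_t .\tag{1}
$$

We assume $0<\eta\le1$ throughout and write $g_t$ for the $y$-part of $G_t$. The output is $\bar w=\frac1T\sum_{t<T}w_t$. With $w^*$ a minimizer of $L_{\mathcal D}$, the excess risk and generalization gap are

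$$
\mathcal R=\mathbb E L_{\mathcal D}(\bar w)-L_{\mathcal D}(w^*),\qquad \mathcal G=\mathbb E[L_{\mathcal D}(\bar w)-L_S(\bar w)].
$$

Their difference is the training excess, $\mathcal R-\mathcal G=\mathbb E[L_S(\bar w)-L_S(w^*)]$.

### 3.2 Perturbation Rules

**SPAS.** Let $U_0\in\mathbb R^{d\times r}$ be a uniformly random orthonormal frame, and let $g_{-1}=0$. The perturbation is

$$
\epsilon_t=U_tz_t,\qquad z_t\sim\mathcal N\big(0,\sigma^2\|g_{t-1}\|^2\operatorname{diag}(\pi_t)\big).\tag{2}
$$

Here $\pi_t$ may be any probability vector determined by past gradients and random draws. In [1, Eq. (13)], it is a normalized moving average of squared gradient projections. When $s$ divides $t$, the frame $U_{t+1}$ is the Gram–Schmidt orthonormalization of

$$
\tilde U_{t+1}=U_t+\eta_s(g_t-U_tp_t)p_t^\top,\qquad p_t=U_t^\top g_t .\tag{3}
$$

Otherwise $U_{t+1}=U_t$.

**Exact matching.** Fix $\alpha\in(0,1)$ and $\Sigma_0=0$, and use

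$$
\epsilon_t\sim\mathcal N(0,\sigma^2\Sigma_t),\qquad \Sigma_{t+1}=(1-\alpha)\Sigma_t+\alpha g_tg_t^\top .\tag{4}
$$

**Sketched matching.** Start from $B_0=0\in\mathbb R^{d\times r}$. With fresh independent $z_t,z_t'\sim\mathcal N(0,I_r)$, use

$$
\epsilon_t=\sigma B_tz_t,\qquad B_{t+1}=\sqrt{1-\alpha}\,B_t+\sqrt{\alpha/r}\;g_tz_t'^\top .\tag{5}
$$

This rule costs $O(dr)$ per step and needs no orthonormalization. It is unbiased: $\mathbb E B_tB_t^\top=\mathbb E\Sigma_t$, with $\Sigma_t$ computed from the same gradients.

### 3.3 The Hard Instance

The instance has parameters $h\in\{0,1\}$, $\Gamma\ge1$ and $m\ge1$. Set

$$
N=n^3,\quad T_0=\lceil2n\log n\rceil,\quad\theta=(\eta T)^{-1/2},\quad\gamma=T^{-4},\quad\delta=T^{-12},\quad\iota=T^{-20},\quad d=T^{43}.
$$

**Directions.** Let $\mathcal J$ be the family of $n$-element subsets of $[N]$. Choose unit vectors $a_J\in\mathbb R^D$, with $D=O(n\log n)$, such that

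$$
\langle a_J,e_1\rangle=\tfrac12,\qquad 0\le\langle a_J,a_{J'}\rangle\le\tfrac12\quad(J\ne J').\tag{6}
$$

To obtain them, append $\sqrt3/2$ times a random normalized sign vector to a first coordinate $1/2$. Hoeffding's inequality and a union bound give (6).

**Parameters.** Write $w=(x,v,y)$, with $x\in\mathbb R^D$ and a counter $v\in\mathbb R^{\{0,\dots,N\}}$. Inside the perturbed block, reserve the orthogonal sum

$$
\mathcal K=\mathcal E\oplus\mathbb R^m\oplus\mathbb Re_\circ,\qquad \mathcal E=\mathbb R^D\otimes\mathbb R^{r+1}.
$$

Let $A_J:\mathbb R^{r+1}\to\mathcal E$ map $b$ to $a_J\otimes b$, so that $A_J^\top A_{J'}=\langle a_J,a_{J'}\rangle I$. Define the counter weights $b_J=\frac1{2T}e_0-\sum_{i\in[N]\setminus J}e_i$. We also use a null index $\emptyset$, for which $a_\emptyset$, $A_\emptyset$ and $b_\emptyset$ are zero.

**Loss.** Let $H(t)=t^2/2$ on $[0,1]$ and $H(t)=t-1/2$ for $t\ge1$. Put $f_J=H(M_J)$, where

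$$
M_J(x,y)^2=h\|y\|^2+\Gamma\|A_J^\top y\|^2+\big[\|A_J^\top y\|-\theta\langle a_J,x\rangle\big]_+^2 .\tag{7}
$$

For $i\in[N]$, define

$$
\begin{aligned}
\phi_i(w)={}&\max_{J\in\mathcal J\cup\{\emptyset\}}\{f_J(x,y)+\delta\langle b_J,v\rangle\}\\
&+\max_{J\in\mathcal J:\,i\notin J}[\langle a_J-e_1,x\rangle]_+ +\gamma\,[5\gamma T-v(0)-v(i)]_+ .
\end{aligned}\tag{8}
$$

An example is a pair $\xi=(i,\zeta)$. The label $i$ is uniform on $[N]$, and $\zeta\in\mathbb R^m$ is independent and uniform on $\{\pm3h\,e_j:j\le m\}$. The loss is a linear term plus a Moreau envelope:

$$
\ell(w;\xi)=\langle\zeta,y\rangle+\min_{w'}\big\{\phi_i(w')+\tfrac12\|w-w'\|^2\big\}.\tag{9}
$$

Training starts at $x_0=0$, $v_0=-\gamma(1+\eta(T_0-\frac12))e_0$ and $y_0=\iota(e_\circ+\iota\,e_1\otimes e_1)$.

### 3.4 Discussion

The mechanism is as follows. After $T_0$ steps, the counter has recorded the set $J^*$ of training labels, and the loss is more curved on the range of $A_{J^*}$ than elsewhere. This has a negligible effect on SGD.

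SPAS, however, concentrates noise of variance $\sigma^2\|g_{t-1}\|^2$ in its subspace, however little gradient energy that subspace carries. Its own perturbations therefore drive a power iteration that finds the range of $A_{J^*}$. The last term of (7) then converts centered noise into a steady drift of $x$ along $a_{J^*}$. The second term of (8) penalizes this drift only on unseen labels.

## 4 Theoretical Analysis

We call a problem *admissible* if it satisfies the following assumptions.

**Assumption 1.** *Every $\ell(\cdot;\xi)$ is convex, 1-smooth and 1-Lipschitz.*

**Assumption 2.** *The population loss has a minimizer $w^*$ with $\|w_0-w^*\|\le1$.*

For $\beta$-smooth losses, the corresponding dimensionless parameters are $\eta\beta$ and $\sigma\beta$. Define

$$
\psi(t)=\min\{t,\sqrt t\},\qquad \mathcal R_0=\frac1{\eta T}+2\eta+\frac{5\eta T}n .
$$

Up to constants, $\mathcal R_0$ is the standard risk bound for SGD.

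**Theorem 1** (Lower bound for SPAS). *Fix $r,s\ge1$ and $\eta_s>0$. There are $c,C>0$, depending only on these, with the following property. Suppose that*

$$
0<\sigma\le1,\qquad n\ge\frac{C\log T}{\sigma^2},\qquad T\ge Cn\log n,\qquad\frac CT\le\eta\le\frac{\sigma^2}{C\log T}.\tag{10}
$$

*Then there is an admissible problem of dimension $T^{O(1)}$, with one block of its parameters perturbed, on which SPAS satisfies, for every rule for $\pi_t$,*

$$
\min\{\mathcal R,\mathcal G\}\ge c\,\psi(\sigma^2\eta T),\qquad\mathcal R-\mathcal G\le2\sigma^2 .
$$

*With probability at least $0.9$, all the gradients $G_t$ lie within $1/T$ of one subspace of dimension at most $C/\sigma^2$.*

**Theorem 2** (Upper bound for every rule). *Consider an admissible problem and any perturbation rule, centered or not. Put $\mathcal P=\eta\sum_{t<T}\mathbb E\|\epsilon_t\|^2$. The iterates are within mean squared distance $2\mathcal P$ of those of SGD on the same examples, and*

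$$
\mathcal R\le2\mathcal R_0+2\psi(\mathcal P).
$$

**Theorem 3** (Stable covariance matching). *Let $0\le\sigma\le1-\eta/2$. On every admissible problem, for every perturbed block, $\alpha$ and $r$, the rules (4) and (5) satisfy*

$$
\mathcal G\le\frac{4\eta T}n+2\sqrt{(\eta+2\sigma^2)\frac{\eta T}n},\qquad\mathcal R\le\mathcal R_0+3\sigma^2 .
$$

**Theorem 4** (Sharp threshold). *Fix $\sigma>1$ and $0<\alpha<(\sigma^2-1)/(3\sigma^4)$. There are $c,C>0$ with the following property. If $n\ge C$, $T\ge Cn\log n$ and $\eta T\ge C$, then some admissible problem of dimension $T^{O(1)}$, with one block perturbed, makes rule (4) satisfy*

$$
\min\{\mathcal R,\mathcal G\}\ge c\sqrt{\eta T}.
$$

For SPAS we have $\mathcal P\le\sigma^2\eta T$. Under (10), its worst-case excess risk is therefore $\Theta(\psi(\sigma^2\eta T))$ whenever this quantity exceeds $\mathcal R_0$.

For a concrete separation, take $T=\lceil n\log^2n\rceil$, $\eta=T^{-1/2}$ and $\sigma^2=C\log T/\sqrt T$, with $n$ large. The sketch has $\mathcal R=O(\log n/\sqrt n)$ on every admissible problem. SPAS can have $\mathcal G\ge c$ at the same rank and scale. In particular, no bound of the form $O(\sigma^2)+\tilde O(\sqrt{r/n})$ holds for its gap on this class, even when the gradient trajectory is nearly low-rank.

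The convergence theorem in [1, Thm. 2] uses $\eta\propto T^{-1/2}$ and the smaller scales $\sigma_t\propto t^{-1/2}$. These give $\mathcal P=O(\log T/\sqrt T)$. By Theorem 2, that schedule is safe on convex losses, but its iterates are asymptotically those of plain SGD.

Finally, the rate $\alpha=0.01$ used for the moving average in [1] satisfies the hypothesis of Theorem 4 at $\sigma=1.02$.

## 5 Conclusion

On smooth convex losses with partial perturbation, centered noise in a learned subspace can cost as much as adversarial noise of the same size. Low rank alone is not responsible, since an unbiased sketch of the same rank is stable for $\sigma\le1-\eta/2$. A good approximation of the gradient covariance is thus not enough for generalization. It also matters how strongly the rule amplifies differences between gradient histories.

---

The appendix is organized as follows.

- Appendix A: Limitations.
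- Appendix B: The upper bounds in Theorems 2 and 3.
- Appendix C: Properties of the hard instance.
- Appendices D and E: The lower bounds in Theorems 1 and 4.

## A Limitations

Both lower bounds leave $x$ and $v$ unperturbed, and we do not prove them when all parameters are perturbed. Theorem 1 concerns the Oja tracker (3), not exact PCA. Theorem 4 concerns exact matching, not the sketch. The results are worst-case statements about unconstrained convex problems. They contradict neither the experiments of [1] nor a bound that retains a VC term.

## B Proofs of Theorems 2 and 3

We begin with a standard smoothing estimate, as in [19].

**Lemma 1.** *Suppose that $\epsilon_t$ is conditionally centered and $\mathbb E\|\epsilon_t\|^2\le\sigma^2$. On an admissible problem,*

$$
\mathcal R-\mathcal G\le\frac{\|w_0-w^*\|^2}{2\eta T}+\frac\eta2+\frac{\sigma^2}2 .
$$

*Proof.* Convexity, Jensen's inequality and smoothness give

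$$
\mathbb E\langle G_t,w_t-w^*\rangle\ge\mathbb E[L_S(w_t+\epsilon_t)-L_S(w^*+\epsilon_t)]\ge\mathbb E[L_S(w_t)-L_S(w^*)]-\sigma^2/2 .
$$

Telescoping $\|w_t-w^*\|^2$ bounds the sum of the left sides by $\|w_0-w^*\|^2/(2\eta)+\eta T/2$. Convexity of $L_S$ completes the proof. ∎

All three rules in Section 3.2 satisfy these hypotheses.

Now consider two runs of (1). Let $\Delta_t$, $\Delta_t^\epsilon$ and $\Delta_t^G$ be the differences of their iterates, perturbations and gradients. Put $b=1-\eta/2\ge1/2$. If both runs use the same example, co-coercivity gives $\langle\Delta^G_t,\Delta_t+\Delta^\epsilon_t\rangle\ge\|\Delta^G_t\|^2$. Hence

$$
\begin{aligned}
\|\Delta_{t+1}\|^2&\le\|\Delta_t\|^2-2\eta b\|\Delta_t^G\|^2+2\eta\|\Delta_t^G\|\|\Delta_t^\epsilon\|\\
&\le\|\Delta_t\|^2-\eta b\|\Delta_t^G\|^2+\frac\eta b\|\Delta_t^\epsilon\|^2 .
\end{aligned}\tag{11}
$$

*Proof of Theorem 3.* Run the method on two samples that differ in one example, with shared randomness. For rule (4), represent the perturbation as

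$$
\epsilon_t=\sigma\sum_{j<t}\sqrt{\alpha(1-\alpha)^{t-1-j}}\,Z_{t,j}\,g_j,
$$

with fresh standard normal coefficients $Z_{t,j}$. For rule (5), the cross term in $\mathbb E\|B_{t+1}-B'_{t+1}\|_F^2$ vanishes because $z_t'$ is fresh. In both cases,

$$
\mathbb E\|\Delta_t^\epsilon\|^2\le\sigma^2\sum_{j<t}\alpha(1-\alpha)^{t-1-j}\,\mathbb E\|\Delta_j^G\|^2,
\qquad\text{so}\qquad
\sum_{j<t}\mathbb E\|\Delta_j^\epsilon\|^2\le\sigma^2\sum_{j<t}\mathbb E\|\Delta_j^G\|^2 .\tag{12}
$$

The differing example is drawn with probability $1/n$, independently of $\Delta_t$. On such a step, $\|\Delta_t^G\|\le2$ and

$$
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+4\eta\|\Delta_t\|+4\eta^2 .
$$

Sum this inequality and (11), and apply (12). Since $\sigma^2/b\le b$, the negative terms of (11) absorb the contribution to (12) of all steps with a common example. The remaining steps contribute at most $(\eta\sigma^2/b)\,4T/n$. Thus $\bar\Delta=\max_{t\le T}(\mathbb E\|\Delta_t\|^2)^{1/2}$ satisfies

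$$
\bar\Delta^2\le\frac{4\eta T}n(\bar\Delta+\eta+2\sigma^2).
$$

For 1-Lipschitz losses, the expected gap is at most the largest expected output distance between neighboring samples [5]. Solving for $\bar\Delta$ proves the bound on $\mathcal G$. That bound is at most $5\eta T/n+\eta+2\sigma^2$, and Lemma 1 then gives the bound on $\mathcal R$. ∎

*Proof of Theorem 2.* Compare the method with SGD on the same examples. Inequality (11) gives $\mathbb E\|\Delta_t\|^2\le2\mathcal P$.

Let $\bar w'$ be the SGD output and put $F=L_{\mathcal D}-L_{\mathcal D}(w^*)$. Theorem 3 with $\sigma=0$ gives $\mathbb EF(\bar w')\le\mathcal R_0$. Smoothness, together with $\|\nabla F\|^2\le2F$, gives

$$
F(\bar w)\le2F(\bar w')+\|\bar w-\bar w'\|^2 .
$$

The Lipschitz property gives $F(\bar w)\le F(\bar w')+\|\bar w-\bar w'\|$. Take expectations and use the better bound. ∎

## C Properties of the Hard Instance

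We assume that $n$ is large, $T_0\le T/4$, $\eta T\ge1$ and $m\le n$. When $h=1$, we also assume $n\ge6m\log T$. The perturbation follows SPAS or rule (4), with $\sigma$ at most a fixed constant. For rule (4), $U_0$ is an unused auxiliary frame. Constants may depend on $r$, $\Gamma$ and the bound on $\sigma$. The notation $o(1)$ refers to $n\to\infty$, uniformly in the remaining parameters.

**Admissibility.** The function $M_J$ is the Euclidean norm of a vector of nonnegative convex functions. Hence $\phi_i$ is convex, nonnegative and $C$-Lipschitz. Its Moreau envelope is convex, 1-smooth and $C$-Lipschitz. The gradient of the envelope at $w$ is $w-w'$, where the *proximal point* $w'$ is the unique point with $w-w'\in\partial\phi_i(w')$.

Since $\mathbb E\zeta=0$, we have $L_{\mathcal D}\ge0$. Equality holds at $w^*=(0,\,5\gamma T\sum_{i\ge1}e_i,\,0)$, and $\|w_0-w^*\|\le1/T$.

For a sufficiently large constant $\Lambda$, the loss $\Lambda^{-2}\ell(\Lambda w)$ with initial point $w_0/\Lambda$ is admissible. A run on it, multiplied by $\Lambda$, is a run on $\ell$ with the same $\eta$ and $\sigma$ and with Oja step $\eta_s/\Lambda^2$. It therefore suffices to analyze $\ell$, and we may assume that $\eta_s$ is below any given absolute constant.

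**Good initial data.** Let $J^*$ be the set of training labels. Write $a=a_{J^*}$, $A=A_{J^*}$ and $P=AA^\top$. Let $\bar\zeta$ be the sample mean of the $\zeta$'s. We call $(S,U_0)$ *good* if the labels are distinct and

$$
\|\bar\zeta\|^2\le\frac{\log n}n,\quad
\frac1n\sum_{S}\zeta\zeta^\top\preceq\frac{18}mI,\quad
\|P_{\mathcal K}U_0\|\le\iota,\quad
|\det A^\top[U_0,y_0]|\ge T^{-C}.\tag{13}
$$

This has probability $1-o(1)$, for the following reasons.

- Labels collide with probability at most $1/n$.
- The first two conditions follow from Markov's and Chernoff's inequalities.
- The third follows from $\mathbb E\|P_{\mathcal K}U_0\|_F^2=r\dim\mathcal K/d\le CT^{-41}$.
- For the fourth, generate $U_0$ from a standard Gaussian matrix $Z$. Since $A^\top y_0=\frac12\iota^2e_1$, the absolute determinant equals $\frac12\iota^2|\det Z'|/\sqrt{\det Z^\top Z}$, where $Z'$ is a standard Gaussian $r\times r$ matrix. With probability $1-o(1)$, we have $|\det Z'|\ge1/d$ and $\|Z\|_F\le d$.

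From now on, fix good initial data.

**The ideal run.** Let $J_t=\emptyset$ for $t<T_0$ and $J_t=J^*$ for $t\ge T_0$. The *ideal run* uses the same randomness as the real run, but at step $t$ it replaces $\phi_i$ by

$$
f_{J_t}(x,y)+\delta\langle b_{J_t},v\rangle-\gamma(v(0)+v(i)).\tag{14}
$$

For this run, put $\tilde y_t=y_t+\epsilon_t$ and $\mu_t=\|A^\top g_t\|$. Let $(x',v',y')$ be the proximal point at step $t$, and let $\chi=1/\max\{1,M_{J_t}(x',y')\}$.

**Lemma 2** (Ideal gradients). *We have $x_t=X_ta$, where $X_t$ is nondecreasing and vanishes for $t\le T_0$. Moreover,*

$$
g_t=\zeta_t+\kappa_0(I-P)\tilde y_t+\kappa P\tilde y_t,\qquad\kappa_0=\frac{\chi h}{1+\chi h}.\tag{15}
$$

*For $t<T_0$, $\kappa=\kappa_0$. For $t\ge T_0$, there is $\omega\in[0,1]$ such that*

$$
\kappa=\frac{\chi(h+\Gamma+\omega)}{1+\chi(h+\Gamma+\omega)},\qquad
X_{t+1}-X_t\ge\frac{\eta\theta}2\Big(\frac{\mu_t}{\Gamma+2}-\theta X_t\Big).\tag{16}
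$$

*Finally, $\|g_t-\zeta_t\|\le\sqrt{\Gamma+2}$, and $\chi=1$ whenever $\|\tilde y_t\|\le(\Gamma+2)^{-1/2}$.*

*Proof.* For $t<T_0$, the optimality conditions are $x'=x_t$ and $\tilde y_t-y'=\chi hy'$, which give (15).

Let $t\ge T_0$. The function $f_{J^*}$ depends on $x$ only through $\langle a,x\rangle$ and is nonincreasing in it. By induction, $x'=X'a$ with $X'\ge X_t\ge0$. The function is differentiable at such points, and the optimality conditions read

$$
\tilde y_t-y'=\chi\big(hy'+(\Gamma+\omega)Py'\big),\qquad X'-X_t=\theta\nu .
$$

Here $\omega\|A^\top y'\|=[\|A^\top y'\|-\theta X']_+$ and $\nu=\chi\omega\|A^\top y'\|$. The first condition gives (15), the formula for $\kappa$, and

$$
\mu_t=\chi(h+\Gamma+\omega)\|A^\top y'\| .\tag{17}
$$

Consequently $\nu\ge\mu_t/(\Gamma+2)-\theta X_t-\theta^2\nu$. Since $\theta\le1$ and $X_{t+1}-X_t=\eta\theta\nu$, we obtain (16).

The last two claims hold because $f_J$ is $\sqrt{\Gamma+2}$-Lipschitz in $y$, and $M_{J_t}(x',y')\le\sqrt{\Gamma+2}\,\|y'\|\le\sqrt{\Gamma+2}\,\|\tilde y_t\|$. ∎

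**Lemma 3** (Coupling). *With probability $1-o(1)$, the real and ideal runs coincide. On this event, all gradients lie within $1/T$ of a subspace of dimension at most $m+2r+3$.*

*Proof.* Consider the event that every training label is drawn before time $T_0$ and that $\|\epsilon_t\|\le T$ for all $t<T$ in the ideal run. Its failure probability is at most $1/n+C/T$. On this event, $\|y'\|\le CT$ at every step. We show that each ideal proximal point is also the real one.

*The counter.* The ideal proximal point has $v'=v_t+\gamma(e_0+e_{i_t})-\delta b_{J_t}$. Since $\|b_J\|^2\le T^3$, every $J\in\mathcal J$ satisfies

$$
\langle b_J,v'\rangle=\eta\gamma\,\frac{t-T_0+\frac12}{2T}-\gamma\mathbf 1[i_t\notin J]-\eta\gamma\,\#\{j<t:i_j\notin J\}\pm2T^{-8}.
$$

Recall that $\eta\gamma\ge T^{-5}$. Before $T_0$, all these scores are at most $-T^{-6}/8$. From $T_0$ on, the score of $J^*$ is at least $T^{-6}/8$. Every other $J\in\mathcal J$ misses a drawn label, so its score is at most $-T^{-6}/8$. The null score is zero. Therefore

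$$
\delta\langle b_{J_t}-b_J,v'\rangle\ge T^{-18}/8\qquad(J\ne J_t).\tag{18}
$$

*The functions $f_J$.* Let $W=\mathbb Ry_0+\mathbb R^m+\operatorname{range}U_0$. Write $u\in W$ as $\lambda y_0/\iota+\zeta'+U_0b$ with $\zeta'\in\mathbb R^m$. Projecting onto $\mathcal K^\perp$ gives $\|b\|\le2\|u\|$. The $e_\circ$-coordinate then gives $|\lambda|\le2\|u\|$. Hence

$$
\|P_{\mathcal E}u\|\le4\iota\|u\|\qquad(u\in W).
$$

Perturbations lie in the span of $U_0$ and past gradients. By (15), the vectors $y_t$, $\epsilon_t$, $g_t$ and $y'$ lie in $W$ before $T_0$, and in $W+\operatorname{range}A$ afterwards.

Before $T_0$, we thus have $x'=0$ and $\|A_J^\top y'\|\le C\iota T$. From $T_0$ on, write $y'=u+Ab$ with $u\in W$. Then $\|u\|\le2\|P_{\mathcal E^\perp}y'\|\le CT$. With $k=\langle a_J,a\rangle\in[0,1]$,

$$
\|A_J^\top y'\|\le k\|A^\top y'\|+C\iota T,\qquad\langle a_J,x'\rangle=kX'.
$$

In both phases, (7) gives $f_J(x',y')\le f_{J_t}(x',y')+CT^{-19}$ for every $J$. By (18), the index $J_t$ attains the first maximum in (8).

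*The other terms.* If $i_t\notin J$, then $J\ne J^*$, so $\langle a_J-e_1,x'\rangle\le0$ by (6). The second term of (8) is therefore at its minimum. The third is in its linear part, since $v'(0)+v'(i_t)<5\gamma T$. Thus the gradient of (14) is a subgradient of $\phi_{i_t}$ at the ideal proximal point. The runs coincide by induction.

Finally, the $(x,y)$-gradients lie in $\mathbb Ra\oplus(W+\operatorname{range}A)$, and the $v$-gradients have norm at most $1/T$. ∎

**Lemma 4** (Reduction). *Let $T_1=\lfloor T/2\rfloor$, and let $R=\frac1T\sum_{T_0\le t<T_1}\mu_t$ in the ideal run. Fix $q>0$. Suppose that $\Pr(R\ge R_*)\ge q$ for all good initial data. For sufficiently large $n$,*

$$
\mathcal R\ge cq\,\psi(R_*^2\eta T).
$$

*Proof.* Sum (16), using the monotonicity of $X_t$ and $\eta\theta^2T=1$. This gives

$$
X_{T_1}\ge\frac{\sqrt{\eta T}\,R}{2(\Gamma+2)}-\frac{X_{T_1}}4 .
$$

The ideal output therefore has $x$-part $\bar Xa$, with $\bar X\ge X_{T_1}/2\ge c\sqrt{\eta T}\,R$.

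For $i\notin J^*$, we have $\phi_i\ge[\langle a-e_1,x\rangle]_+$. Since $\|a-e_1\|=1$ and $\langle a-e_1,a\rangle=1/2$, the envelope of $\phi_i$ at the output is at least $H(\bar X/2)\ge\psi(\bar X^2)/8$. A fresh label lies outside $J^*$ with probability $1-n^{-2}$.

By Lemma 3, with probability at least $q-o(1)$ the real run equals the ideal run and $R\ge R_*$. Since $L_{\mathcal D}\ge0=L_{\mathcal D}(w^*)$ everywhere, the claim follows. ∎

## D Proof of Theorem 1

Take $h=\Gamma=1$. Put $\rho=\rho_0\sigma$ and $m=\lceil18r/\rho^2\rceil$, where $\rho_0\le1/4$ is a constant chosen in Step 3. The constant in (10) is chosen last. We analyze the ideal run for good initial data. Let $\mathcal F_t$ be the history before $z_t$ and $\xi_t$ are drawn.

Lemma 2 gives $1\le\|g_t\|\le5$, and $\chi=1$ when $\|\tilde y_t\|\le1/2$. It also shows that $\kappa_1=\kappa-\kappa_0$ satisfies

$$
\kappa_1=0\quad(t<T_0),\qquad\kappa_0/3\le\kappa_1\le2\kappa_0\quad(t\ge T_0).\tag{19}
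$$

With a probability depending only on $r$, all $r$ standard normals in (2) have absolute value in $[1/40,1/20]$. Hence, for $t\ge1$,

$$
\Pr\big(\sigma/40\le\|z_t\|\le\sigma/4\mid\mathcal F_t\big)\ge c(r)>0 .\tag{20}
$$

**Step 1: The perturbed block stays small.** Let $\tau$ be the first time at which $\|y_t\|>\rho$. We claim that $\Pr(\tau\le T)\le1/T$.

Let $\Phi(y)$ be the Moreau envelope of $f_{J_t}$ evaluated at $(x_t,y)$. It is convex and even. On the ball $\|y\|\le1/2$, it agrees with the envelope of $M_{J_t}^2/2$, because $\chi=1$ there. The function $M_{J_t}^2/2$ is $\|y\|^2/2$ plus a convex function. The identity

$$
\tfrac12\|y'\|^2+\tfrac12\|y-y'\|^2=\tfrac14\|y\|^2+\|y'-y/2\|^2
$$

therefore shows that $\Phi$ is $\frac12$-strongly convex on this ball.

By the symmetry of $\epsilon_t$,

$$
\mathbb E[\langle y_t,\nabla\Phi(y_t+\epsilon_t)\rangle\mid\mathcal F_t]
=\tfrac12\,\mathbb E[\langle y_t,\nabla\Phi(\epsilon_t+y_t)-\nabla\Phi(\epsilon_t-y_t)\rangle\mid\mathcal F_t].
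$$

The integrand on the right is nonnegative. If $\|y_t\|\le\rho$, it is at least $\|y_t\|^2$ on the event in (20). For $\rho/2\le\|y_t\|\le\rho$, conditions (10) and (13) thus give

$$
\mathbb E[\|y_{t+1}\|^2-\|y_t\|^2\mid\mathcal F_t]\le-c\eta\rho^2+2\eta\rho\|\bar\zeta\|+25\eta^2\le-c'\eta\rho^2 .
$$

In this range, the increments are at most $C\eta\rho$ in absolute value.

An exit requires a stretch that starts with norm in $(\rho/2,2\rho/3]$, stays in $(\rho/2,\rho]$, and exceeds $\rho$ after some number $k$ of steps. For a given start and length, Azuma's inequality bounds its probability by

$$
\exp\Big(-\frac{(\rho^2/2+c'\eta\rho^2k)^2}{Ck\eta^2\rho^2}\Big)\le e^{-c\rho^2/\eta}\le T^{-3}.
$$

A union bound proves the claim.

**Step 2: An exact volume identity.** Define

$$
V_t=\det\big(A^\top[U_t,y_t]\big).
$$

We drop time indices on the right-hand sides below. By (15), $A^\top g=\kappa A^\top(Uz+y)$. At an update step, (1) and (3) give

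$$
A^\top[\tilde U_{t+1},y_{t+1}]=A^\top[U,y]
\begin{pmatrix}I+\eta_s(\kappa z-p)p^\top&-\eta\kappa z\\ \eta_s\kappa p^\top&1-\eta\kappa\end{pmatrix}.
$$

We compute the determinant of the last matrix by its Schur complement. We also have $\tilde U_{t+1}^\top\tilde U_{t+1}=I+\eta_s^2\|g-Up\|^2pp^\top$, which determines the effect of Gram–Schmidt. Writing $\Theta=p^\top(\kappa z-p)$, we obtain

$$
V_{t+1}=V_t\,\frac{1-\eta\kappa(1-\eta_s\|p\|^2)+\eta_s\Theta}{\sqrt{1+\eta_s^2\|g-Up\|^2\|p\|^2}} .\tag{21}
$$

At every other step, $V_{t+1}=(1-\eta\kappa)V_t$.

**Step 3: The volume grows unless $\mu_t$ is large.** Consider an update step $t<\tau$. Put

$$
\hat z=\kappa_0z,\qquad Q=U^\top PU,\qquad u=U^\top(\zeta+\kappa_0y+\kappa_1Py).
$$

Then $0\preceq Q\preceq I$, and

$$
p=\kappa_0z+\kappa_1Qz+u,\qquad\kappa z-p=\kappa_1(I-Q)z-u .
$$

Since $Q(I-Q)\succeq0$, (19) implies

$$
\Theta\ge\kappa_0\kappa_1z^\top(I-Q)z-5\|\hat z\|\|u\|-\|u\|^2 .\tag{22}
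$$

We have $\|\hat z\|\le\kappa_0\|\tilde y\|+\rho\le2$. Hence $\|\kappa z-p\|\le11$ and $|\Theta|\le55$. For small $\eta_s$, the numerator in (21) is within $1/2$ of $1$. Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, and $\|p\|\le3\|\hat z\|+\|u\|$, we get

$$
\log|V_{t+1}/V_t|\ge\eta_s\Theta-C\eta_s^2(\|\hat z\|^2+\|u\|^2)-C\eta ,\tag{23}
$$

with an absolute constant $C$.

Next, $\|u\|\le\|U^\top\zeta\|+\rho$. By (13) and the choice of $m$, $\mathbb E[\|u\|^2\mid\mathcal F_t]\le4\rho^2$. For $t<T_0$, inequalities (22) and (23) therefore bound the conditional mean of the increment below by $-C\sigma^2$.

For $t\ge T_0$, we use $\kappa_1\ge\kappa_0/3$ and $\|A^\top U\hat z\|\le\mu_t+\rho$ to obtain

$$
\kappa_0\kappa_1z^\top(I-Q)z\ge\tfrac13\big(\|\hat z\|^2-(\mu_t+\rho)^2\big).
$$

With $\eta_s$ below an absolute constant, it follows that

$$
\log|V_{t+1}/V_t|\ge\eta_s\big(\tfrac14\|\hat z\|^2-\mu_t^2-\rho^2-C\|u\|^2\big)-C\eta .
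$$

On the event in (20), $\kappa_0=1/2$. Thus $\mathbb E[\|\hat z\|^2\mid\mathcal F_t]\ge c_1\sigma^2$, where $c_1$ depends only on $r$. Choose $\rho_0$ so small that

$$
\mathbb E\big[\log|V_{t+1}/V_t|\,\big|\,\mathcal F_t\big]\ge\eta_s\big(c_1\sigma^2/8-\mathbb E[\mu_t^2\mid\mathcal F_t]\big)-C\eta .\tag{24}
$$

**Step 4: The volume is bounded.** Hadamard's inequality gives $|V_t|\le\|y_t\|\le1$ for $t\le\tau$. By (13), $\log|V_0|\ge-C\log T$. Summing the increments up to $\min\{\tau,T_1\}$ yields

$$
\eta_s\sum_{\substack{T_0\le t<T_1\\ s\mid t}}\mathbb E\big[\mathbf 1_{t<\tau}(c_1\sigma^2/8-\mu_t^2)\big]\le C(\log T+\sigma^2T_0+\eta T).
$$

The sum has at least $T/(8s)$ terms, and $\Pr(t<\tau)\ge1/2$ by Step 1. Under (10), the right side is an arbitrarily small constant multiple of $\sigma^2T$. Hence $\mu_t'=\mathbf 1_{t<\tau}\mu_t$ satisfies

$$
\frac1T\sum_{T_0\le t<T_1}\mathbb E\mu_t'^2\ge c\sigma^2 .
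$$

Since $\mu_t'\le\|z_t\|+\sigma$, we also have $\mathbb E\mu_t'^4\le C\sigma^4$. Let $R'=\frac1T\sum_{T_0\le t<T_1}\mu'_t\le R$. Hölder's inequality, applied jointly over time and randomness, gives $\mathbb ER'\ge c\sigma$. Moreover, $\mathbb ER'^2\le C\sigma^2$. The Paley–Zygmund inequality gives $\Pr(R\ge c\sigma)\ge c$, and Lemma 4 yields

$$
\mathcal R\ge c\,\psi(\sigma^2\eta T).
$$

On the rescaled, admissible problem, Lemma 1 gives $\mathcal R-\mathcal G\le2\sigma^2$. Because $\psi(\sigma^2\eta T)\ge\sigma^2\sqrt{\eta T}$ and $\eta T\ge C$, the lower bound also holds for $\mathcal G$, with a smaller constant. The assertion about the gradient trajectory is part of Lemma 3. ∎

## E Proof of Theorem 4

Let $Z$ be standard normal. The inequality $\log(1+t)\ge t-t^2$ and the assumption on $\alpha$ give

$$
\mathbb E\log(1-\alpha+\alpha\sigma^2Z^2)\ge\alpha(\sigma^2-1)-3\alpha^2\sigma^4>0 .
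$$

By monotone convergence, there are $\Gamma\ge2$ and $q_*>0$ such that, with $\kappa_*=\Gamma/(\Gamma+1)$,

$$
c_2:=\mathbb E\log\big(1-\alpha+\alpha\min\{\kappa_*^2\sigma^2Z^2,\,1/q_*\}\big)>0 .\tag{25}
$$

Use the instance with this $\Gamma$, $h=0$ and $m=r=1$.

In the ideal run, $g_t=0$ for $t<T_0$. Since $A^\top y_0=\frac12\iota^2e_1$, (15) shows that every later $g_t$ is a multiple of $Ae_1$. Hence

$$
\Sigma_t=q_t(Ae_1)(Ae_1)^\top,\qquad q_{t+1}=(1-\alpha)q_t+\alpha\mu_t^2\le\Gamma+2 .
$$

Also $A^\top\tilde y_t=(Y_t+\sigma\sqrt{q_t}Z_t)e_1$, where $Y_t$ is determined by the past and $Z_t$ is a fresh standard normal variable.

Let $t\ge T_0$. If $\chi=1$, then $\kappa\ge\kappa_*$. If $\chi<1$, then $1/\chi\le\sqrt{\Gamma+1}\,\|A^\top y'\|$, and (17) gives $\mu_t\ge\Gamma/\sqrt{\Gamma+1}\ge1$. Thus

$$
\mu_t\ge\min\{\kappa_*|Y_t+\sigma\sqrt{q_t}Z_t|,\,1\}.\tag{26}
$$

In particular, $q_{T_0+1}\ge c\iota^4$.

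The absolute value of a shifted Gaussian stochastically dominates that of the centered one. By (25) and (26), the conditional mean of $\log(q_{t+1}/q_t)$ is therefore at least $c_2$ whenever $q_t\le q_*$. It is always at least $\log(1-\alpha)$.

On the other hand, the total increase of $\log q_t$ after time $T_0+1$ is at most $C\log T$. For large $T$, this forces

$$
\mathbb E\,\#\{T_0<t<T_1:q_t>q_*\}\ge cT .
$$

At each such time, (26) gives $\mathbb E[\mu_t\mid\mathcal F_t]\ge c$. Hence $\mathbb ER\ge c$. Since $R\le\sqrt{\Gamma+2}$, we get $\Pr(R\ge c')\ge c'$.

Lemma 4 now yields $\mathcal R\ge c\sqrt{\eta T}$. By Lemma 1, $\mathcal R-\mathcal G\le1+\sigma^2/2$. The same lower bound therefore holds for $\mathcal G$, with a smaller constant, once $\eta T\ge C$. ∎
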